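# The longest possible memory lifetime of a stochastic hybrid neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural circuit that stores a bit as one of two metastable states eventually loses it to intrinsic noise. Most existing theory estimates how long this takes in a given circuit. We ask how long it can be made by choosing the circuit, and find the answer at exponential order for the velocity jump Markov model of Bressloff and Newby. The model has $M$ populations with exponential synapses, and spiking is faster than the synapses by a factor $1/\epsilon$. We require the firing rates to lie in $[a,b]$, with a mild condition against permanent silence when $a=0$. Connectivity, gain functions and inputs are otherwise arbitrary. We prove that the longest time for which two initial states of bounded mean activity can be told apart is $\exp(M(\Phi_*+o(1))/\epsilon)$ as $\epsilon\to0$, with an error term uniform in $M$. The constant $\Phi_*$ is explicit and equals $b/\mathrm e$ when $a=0$. It is approached by uniform excitation with a steep sigmoid. We then consider arbitrary finite-state Markov cells with nondecreasing mean response, each with its own exponential output filter. We determine exactly which pairs of escape exponents can be exceeded by a fixed Lipschitz circuit of such cells, and show that coupling through one linear readout suffices.

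## 1. Introduction

Working memory, cortical up and down states, and perceptual rivalry are commonly modeled by networks with two attractors. The attractors are maintained by a finite number of noisy elements, so each has a finite lifetime. The relation between this lifetime and the noise of the elements is a basic case of the problem of how microscopic fluctuations limit macroscopic information processing.

Bressloff and Newby [4] introduced a model in which the relation can be studied with synaptic dynamics included. Each population has a discrete spiking variable, which follows a fast birth–death process, and a continuous synaptic variable, which is piecewise deterministic. The ratio $\epsilon$ of the two time constants is small. By formal WKB methods they found escape times of order $\mathrm e^{\Phi/\epsilon}$. For one population the barrier $\Phi$ is an explicit integral. For two populations there is no detailed balance, and $\Phi$ had to be computed numerically along the rays of a Hamiltonian system. Large deviation principles for hybrid systems are established in [3, 7, 10]. Metastability of interacting spiking neurons is studied in [14], and sharp prefactors for a class of non-Gibbsian diffusions are obtained in [15]. In all of this work the dynamics is specified in advance.

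It is therefore natural to ask what the circuit contributes. Can inhibition, asymmetric connections, oscillations or higher-order nonlinearities protect a memory better than recurrent excitation does? Some limits that hold across circuits are known. Bialek [2] bounded the stability of a biochemical switch with one slow species, using a diffusion approximation, and left the multidimensional problem for future work. Burak and Fiete [5] bounded from below the diffusion along a continuous attractor in a network of noisy neurons. Lestas, Vinnicombe and Paulsson [13] bounded the variance that molecular feedback can achieve. The last two results concern typical fluctuations. We know of no earlier determination of the best escape exponent over all multidimensional circuits.

In this paper we determine it for the model of [4]. Suppose that the firing rates lie in $[a,b]$ and that the network cannot fall permanently silent. We show that, as $\epsilon\to0$ and uniformly in the number $M$ of populations, the optimal memory lifetime $T$ satisfies

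$$
\log T\sim\frac{M}{\epsilon}\left[\frac1{\mathrm e}\left(\frac{b^b}{a^a}\right)^{1/(b-a)}-\frac{ab\log(b/a)}{b-a}\right].
$$

For the sigmoid gain functions of [4], with maximal rate $F_0$, the right-hand side is $MF_0/(\mathrm e\epsilon)$. A bound of order $M/\epsilon$ is to be expected. The content of the result is that the exact constant is already achieved by a network that is effectively a single population.

The paper is organized as follows. In §2 we define the model and the lifetime, and state the main theorem. The lower bound comes from a one-population network (§3), and the upper bound from a WKB test function that works for all networks at once (§4). In §5 we replace the populations by general finite-state cells, and use a topological argument to find the full trade-off between the lifetimes of two states.

Three comments explain the scope and the methods.

(i) All the estimates are rigorous and are at exponential order. We make no assumption on the attractors, the separatrix or the optimal escape paths.

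(ii) Each population or cell has one exponential output filter, and there are no transmission delays. Further filters would supply further memory, and are not covered.

(iii) Several ideas are borrowed. The Hamiltonian and the geometric dependence of the test function on the spike count come from [4]. Bounding transition densities through a worst-case control problem goes back, for diffusions, to [1, 16]. We also use Hopf's formula [9] and standard perturbed test functions. The weakness of continuous feedback against fixed point arguments is known from differential games [11]. Finally, the answer has the form of a Chernoff exponent [6], and feedback is known not to improve that exponent for a classical memoryless channel [8]. Here, however, only the current state is observed, and the record of past spikes is lost.

## 2. Stochastic network model and the memory lifetime

### 2.1. The hybrid process

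We measure time in units of the synaptic time constant. Population $\alpha=1,\dots,M$ has a spiking variable $N_\alpha\in\{0,1,2,\dots\}$ and a filtered output $X_\alpha\ge0$. They evolve by

$$
\frac{dX_\alpha}{dt}=-X_\alpha+N_\alpha,\qquad
N_\alpha\to N_\alpha+1\ \text{ at rate }\frac{f_\alpha}{\epsilon},\qquad
N_\alpha\to N_\alpha-1\ \text{ at rate }\frac{N_\alpha}{\epsilon}.
\tag{2.1}
$$

The model of [4] is the case $f_\alpha=F(u_\alpha)$, where $u_\alpha=\sum_\beta w_{\alpha\beta}X_\beta$ is the synaptic current and $F$ is a sigmoid with values in $(0,F_0)$. We allow much more. Fix $0\le a<b<\infty$.

**Definition 2.1.** A *network* is a collection of Borel functions $f_\alpha(t,x,n)\in[a,b]$ such that $f_\alpha(t,x,n)\ge\epsilon$ whenever $x\in[0,b]^M$.

The last condition is automatic if $\epsilon\le a$. When $a=0$ it excludes an absorbing silent state. Every fixed model of [4] is a network with $a=0$ and $b=F_0$, once $\epsilon$ is small. A network may also be discontinuous, depend on $\epsilon$, and receive a time-dependent input.

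### 2.2. Comparison with constant rates

Give each population an independent Poisson process of points $(t,y,L)$ in $\mathbb R_+\times[0,b]\times\mathbb R_+$, with intensity $\epsilon^{-1}\mathrm e^{-L}\,dt\,dy\,dL$. If $y\le f_\alpha$ just before time $t$, the point creates an active unit that lives for a time $\epsilon L$. Units present initially have independent lifetimes with the same law. Letting $N_\alpha$ count the living units constructs the process (2.1).

Let $(X^c_\alpha,N^c_\alpha)$ be built from the same points and initial state with the constant rate $c$. These processes are independent for different $\alpha$. As long as $f_\alpha\le c$, we have $X_\alpha\le X^c_\alpha$ and $N_\alpha\le N^c_\alpha$. The inequalities are reversed as long as $f_\alpha\ge c$. Solving the linear equations for the means gives, for $\epsilon\le1/2$,

$$
\mathbb E N^b_\alpha(t)\le b+n_\alpha\mathrm e^{-t},\qquad
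\mathbb E X^b_\alpha(t)\le b+(x_\alpha+n_\alpha)\mathrm e^{-t}.
\tag{2.2}
$$

### 2.3. Memory lifetime

Let $\Sigma_0$ be the set of states with $\sum_\alpha(x_\alpha+n_\alpha)\le2bM$. The mean-field fixed points all satisfy this bound. Write $P^s_t$ for the law of the state at time $t$ when the initial state is $s$. The *lifetime* of a network is

$$
T(f)=\inf\Big\{t:\ \sup_{s,s'\in\Sigma_0}\|P^s_t-P^{s'}_t\|\le\tfrac12\Big\},
\qquad \|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|.
$$

The distance is nonincreasing in $t$. After time $T(f)$, an observer of the entire state cannot decide between two equally likely initial states in $\Sigma_0$ with success probability above $3/4$.

For one population with $w=1$, the WKB potential of [4] has derivative $1-F(x)/x$. If $F$ is a constant $c$, the potential is

$$
I_c(x)=x-c-c\log(x/c)=\sup_{q<1}\,[\,qx+c\log(1-q)\,],\qquad I_0(x)=x.
$$

There is a unique $z\in(a,b)$ with $I_a(z)=I_b(z)$. We call the common value $\Phi_*$. Explicitly,

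$$
z=\frac1{\mathrm e}\left(\frac{b^b}{a^a}\right)^{1/(b-a)},\qquad
\Phi_*=z-\frac{ab\log(b/a)}{b-a},
\tag{2.3}
$$

with $z=\Phi_*=b/\mathrm e$ when $a=0$.

**Theorem 2.2.** *Let $0\le a<b$ and $\delta>0$. There are $\epsilon_0>0$ and $\gamma>0$, depending only on $a,b,\delta$, such that the following hold for all $\epsilon\le\epsilon_0$ and all $M\ge1$.*

(a) *Every network satisfies $T(f)\le\exp(M(\Phi_*+\delta)/\epsilon)$.*

(b) *The network*

$$
f_\alpha=F\Big(\frac1M\sum_\beta x_\beta\Big),\qquad F(u)=a+\frac{b-a}{1+\mathrm e^{-\gamma(u-z)}},
\tag{2.4}
$$

*satisfies $T(f)\ge\exp(M(\Phi_*-\delta)/\epsilon)$.*

## 3. Lifetime of a one-population network

In the network (2.4), all populations receive the same input $\bar X=M^{-1}\sum_\beta X_\beta$, and so act as one. We prove Theorem 2.2(b) by comparing this network with constant rates on each side of the threshold.

### 3.1. Exponential moments

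Start a population with constant rate $c>0$ from $(x,n)=(c,0)$. A unit born a time $s$ ago, with lifetime $\epsilon L$, contributes $\epsilon g(s)$ to $X^c$, where

$$
g(s)=\int_0^L\mathrm e^{-(s-\epsilon r)}\mathbf 1_{\{\epsilon r<s\}}\,dr .
$$

We have $0\le g\le L$ and $\int_0^\infty|g(s)-L\mathrm e^{-s}|\,ds\le\epsilon L^2$. For fixed $q<1$, the exponential formula for Poisson processes therefore gives

$$
\begin{aligned}
\epsilon\log\mathbb E\,\mathrm e^{qX^c(t)/\epsilon}
&=qc\,\mathrm e^{-t}+c\int_0^t\mathbb E\big[\mathrm e^{qg(s)}-1\big]ds\\
&=qc\,\mathrm e^{-t}+c\log\frac{1-q\mathrm e^{-t}}{1-q}+O(\epsilon)
\ \le\ -c\log(1-q)+O(\epsilon),
\end{aligned}
$$

uniformly in $t$. Take $q=1-c/y$ and apply Markov's inequality to $M$ independent populations. For $y>c$,

$$
\mathbb P\big(\bar X^c(t)\ge y\big)\le\exp\big(-M[I_c(y)+O(\epsilon)]/\epsilon\big).
\tag{3.1}
$$

For $0<y<c$ the same bound holds for $\mathbb P(\bar X^c(t)\le y)$.

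### 3.2. Escape from the two wells

By continuity, we can choose $h>0$ and numbers

$$
a<a'<z_-\mathrm e^{-h}<z_-<z<z_+<z_+\mathrm e^{h}<b'<b
$$

such that $I_{a'}(z_-\mathrm e^{-h})$ and $I_{b'}(z_+\mathrm e^{h})$ both exceed $\Phi_*-\delta/2$. Take $\gamma$ so large that $F\le a'$ on $[0,z_-]$ and $F\ge b'$ on $[z_+,\infty)$. Since $F\ge F(0)>0$, (2.4) is a network for small $\epsilon$.

First start every population at $(a',0)$. When $\bar X$ first reaches $z_-$, the comparison of §2.2 gives $\bar X^{a'}\ge z_-$. Since $\mathrm e^t\bar X^{a'}(t)$ is nondecreasing, $\bar X^{a'}\ge z_-\mathrm e^{-h}$ at the next multiple of $h$.

Now start every population at $(b',0)$. When $\bar X$ first reaches $z_+$, we have $\bar X^{b'}\le z_+$. Hence $\bar X^{b'}\le z_+\mathrm e^h$ at the preceding multiple of $h$.

By (3.1), each of these two escapes occurs before time $t$ with probability at most

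$$
(t/h+1)\exp\big(-M[\Phi_*-\delta/2+O(\epsilon)]/\epsilon\big).
$$

We may assume $\delta<\Phi_*$. At $t=\exp(M(\Phi_*-\delta)/\epsilon)$ this bound is below $1/8$ for small $\epsilon$, uniformly in $M$. The two laws are then at distance at least $3/4$, which proves Theorem 2.2(b). ∎

## 4. Lifetime of a multi-population network

We will show that every network has probability at least $\exp(-M(\Phi_*+o(1))/\epsilon)$ of making a fluctuation that erases its initial state. During this fluctuation all the outputs arrive near $z$ at the same moment. The difficulty is that the network can react, for instance by raising some rates and lowering others so that the outputs never arrive together.

### 4.1. The worst-case Hamiltonian

In the variables of (2.1), the Hamiltonian of [4] is

$$
\sum_\alpha\big[\Lambda(f_\alpha,p_\alpha)-p_\alpha x_\alpha\big],\qquad \Lambda(c,p)=\frac{cp}{1-p},\quad p<1 .
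$$

The circuit enters only through the numbers $f_\alpha$, and minimizing over them decouples the populations. Set

$$
\underline\Lambda(p)=\min_{c\in[a,b]}\Lambda(c,p),\qquad
G(q)=\int_0^q\underline\Lambda(p)\frac{dp}{p}=
\begin{cases}-a\log(1-q),&0\le q<1,\\ -b\log(1-q),&q\le0.\end{cases}
$$

Since $a<z<b$,

$$
\sup_{q<1}\,[\,qz-G(q)\,]=\max\{I_a(z),I_b(z)\}=\Phi_* .
\tag{4.1}
$$

For $0<\rho<1$ let $G_\rho(q)=G(q)-G(\rho q)=\int_\rho^1\underline\Lambda(sq)\,ds/s$.

The function $\underline\Lambda$ has a concave kink at $0$, which reflects the network's freedom to switch between its extreme rates. The next lemma shows that this freedom is of no use along the fluctuation we construct. It is a Jensen inequality in the direction that convexity would forbid.

**Lemma 4.1.** *Let $J\subset(-\infty,1)$ be a compact interval with $0$ in its interior, let $0<\rho<1$, and let $y\in\mathbb R$. If the probability measure $\mu$ is supported on the maximizers of $qy-G_\rho(q)$ over $q\in J$, then*

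$$
\underline\Lambda\Big(\rho\int q\,d\mu\Big)\ge\int\underline\Lambda(\rho q)\,d\mu .
$$

*Proof.* The left and right derivatives of $G_\rho$ at $0$ are $b(1-\rho)$ and $a(1-\rho)$, so $0$ is not a maximizer. On each side of $0$, the function $G_\rho$ is strictly convex or identically zero. Hence there is at most one maximizer on each side. We need only treat the case of two maximizers, $-r<0<q$.

The chord of $G_\rho$ between them has slope $y$. Maximality gives $G_\rho'(q)\le y\le G_\rho'(-r)$, even if the maximizers are endpoints of $J$. The chord of $\underline\Lambda$ between $-sr$ and $sq$ has slope

$$
\sigma(s)=\frac1{q+r}\left[\frac{aq}{1-sq}+\frac{br}{1+sr}\right].
$$

From the integral formula for $G_\rho$ we get $y=\int_\rho^1\sigma(s)\,ds$, and so

$$
\int_\rho^1\big[\sigma(s)-\underline\Lambda'(sq)\big]ds\ge0,\qquad
\int_\rho^1\big[\sigma(s)-\underline\Lambda'(-sr)\big]ds\le0 .
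\tag{4.2}
$$

Now observe that

$$
(1-sq)^2\big[\sigma(s)-\underline\Lambda'(sq)\big]=\frac1{q+r}\left[aq(1-sq)+br\frac{(1-sq)^2}{1+sr}\right]-a
$$

decreases with $s$, while

$$
(1+sr)^2\big[\sigma(s)-\underline\Lambda'(-sr)\big]=\frac1{q+r}\left[aq\frac{(1+sr)^2}{1-sq}+br(1+sr)\right]-b
$$

increases with $s$. If either integrand in (4.2) had the wrong sign at $s=\rho$, it would have that sign throughout $[\rho,1]$. Therefore

$$
\underline\Lambda'(\rho q)\le\sigma(\rho)\le\underline\Lambda'(-\rho r).
$$

On each side of $0$, the function $\underline\Lambda$ is convex and lies above its tangents. The last inequalities then place it above its chord on the whole of $[-\rho r,\rho q]$, which is the claim. ∎

### 4.2. A WKB test function for all networks

Fix $\delta>0$, sufficiently small in terms of $a,b$. In the rest of §4, $C$ denotes constants that depend only on $a,b$. The phrase "for small $\epsilon$" means $\epsilon\le\epsilon_0(a,b,\delta)$. Put

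$$
J=[-\delta^{-2},\,1-\delta],\qquad R=4(b+1)\mathrm e^b,\qquad t_1=-\delta^2 .
$$

Choose $t_0<t_1$ such that $|G(q\mathrm e^{t_0})|+|q|\mathrm e^{t_0}R\le\delta$ for all $q\in J$, and let $\eta=\delta/|t_0|$.

For $t\in[t_0,t_1]$ and $x\ge0$, define a smoothed Hopf formula

$$
U(t,x)=\theta\log\int_J\mathrm e^{\ell_q(t,x)/\theta}\,dq,\qquad
\ell_q(t,x)=q(z-\mathrm e^tx)-G_{\mathrm e^t}(q).
$$

Let $\langle\cdot\rangle$ be the average over $q\in J$ with weight proportional to $\mathrm e^{\ell_q/\theta}$. Then

$$
p:=-\partial_xU=\mathrm e^t\langle q\rangle\in J,\qquad
-\partial_tU-xp=-\big\langle\underline\Lambda(q\mathrm e^t)\big\rangle .
\tag{4.3}
$$

**Lemma 4.2.** *For sufficiently small $\theta>0$, the function $U$ is bounded below and satisfies*

$$
-\partial_tU-xp+\underline\Lambda(p)\ge-\eta\quad\text{on }[t_0,t_1]\times[0,\infty),
\tag{4.4}
$$

$$
U(t_0,x)\le\Phi_*+2\delta\quad\text{for }x\le R,
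\tag{4.5}
$$

$$
U(t_1,x)\ge z-x-C\delta\quad\text{for }x\le z+\delta,\qquad
U(t_1,x)\ge\frac1{4\delta}\quad\text{for }x>z+\delta .
\tag{4.6}
$$

*Proof.* Suppose that (4.4) fails at points $(t^{(k)},x^{(k)})$ along a sequence $\theta_k\to0$. Pass to a subsequence on which $\mathrm e^{t^{(k)}}\to\rho\in(0,1)$, $z-\mathrm e^{t^{(k)}}x^{(k)}\to y\in[-\infty,z]$, and the averaging measures converge weakly to some $\mu$. If $y$ is finite, Laplace's principle shows that $\mu$ is supported on the maximizers of $qy-G_\rho(q)$. If $y=-\infty$, then $\mu$ is the point mass at the left end of $J$. In either case the inequality of Lemma 4.1 holds, and by (4.3) this is a contradiction.

As $\theta\to0$, we have $U\to\max_{q\in J}\ell_q$ uniformly on bounded sets. Then (4.5) follows from (4.1) and the choice of $t_0$. The first bound in (4.6) follows by taking $q=1-\delta$, for which $G_{\mathrm e^{t_1}}(q)\le a\delta$.

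For $q\le0$ we have $G_\rho(q)\le0$, so $\ell_q\ge|q|(\mathrm e^tx-z)$. Integrating over $q\in[-1,0]$ gives $U\ge-z$. If $x>z+\delta$, then $\mathrm e^{t_1}x-z\ge\delta/2$. Integrating over $[-\delta^{-2},-\delta^{-2}/2]$ gives the second bound in (4.6). ∎

Fix such a $\theta$. To include the spiking variable, set

$$
\eta'=\frac{\eta\delta^2}{b},\qquad
\Gamma(t,x)=\frac1{1-p(t,x)+\eta'}\le\frac1\delta,\qquad
n_0=\left\lceil\frac{b}{\delta\eta'}\right\rceil ,
$$

and define

$$
\chi(x,n)=\mathrm e^{-(z-x)/\epsilon}\,\mathbf 1_{\{x\le z+\delta,\ n\le n_0\}} .
$$

**Lemma 4.3.** *Start any network, at any time, from a state with $x_\alpha\le R$ and $n_\alpha=0$ for all $\alpha$. For small $\epsilon$, its state after a time $t_1-t_0$ satisfies*

$$
\mathbb E\prod_\alpha\chi(X_\alpha,N_\alpha)\ge\exp\big(-M(\Phi_*+C\delta)/\epsilon\big).
$$

*Proof.* Relabel the starting time as $t_0$. The space-time generator of one population with instantaneous rate $c\in[a,b]$ is

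$$
\mathcal L_c\psi=\partial_t\psi+(n-x)\partial_x\psi+\frac c\epsilon[\psi(n+1)-\psi(n)]+\frac n\epsilon[\psi(n-1)-\psi(n)] .
$$

We apply it to

$$
\psi(t,x,n)=\exp\left(\frac{3\eta(t-t_0)-U(t,x)}{\epsilon}\right)\Gamma(t,x)^n\,\mathbf 1_{\{n\le n_0\}} .
$$

Along the flow $\dot x=n-x$, the derivative of $\ell_q$ is $\underline\Lambda(q\mathrm e^t)-q\mathrm e^tn$. For $n\le n_0$ this is bounded uniformly in $t,x,q$. Hence so are the derivatives of $p$ and $\log\Gamma$ along the flow. Using $1/\Gamma-1=\eta'-p$, we find for $n\le n_0$ that

$$
\frac{\epsilon\,\mathcal L_c\psi}{\psi}=3\eta-\partial_tU-xp+c(\Gamma-1)+\big[n\eta'-c\Gamma\mathbf 1_{\{n=n_0\}}\big]+O(\epsilon).
$$

The bracket is nonnegative by the choice of $n_0$. Also

$$
c(\Gamma-1)\ge\Lambda(c,p)-b\eta'/\delta^2\ge\underline\Lambda(p)-\eta .
$$

So (4.4) gives $\mathcal L_c\psi\ge0$ for small $\epsilon$. For $n>n_0$ we have $\psi=0$, and $\mathcal L_c\psi\ge0$ is immediate.

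Next we cut off the small values of $\psi$. Let $\omega=\mathrm e^{-(\Phi_*+1)/\epsilon}$. Take a convex nondecreasing $C^1$ function $K$ on $[0,\infty)$ that vanishes on $[0,\omega]$ and satisfies $v-2\omega\le K(v)\le v$. By convexity, $\Xi=K(\psi)$ satisfies

$$
\mathcal L_c\Xi\ge K'(\psi)\,\mathcal L_c\psi\ge0\qquad\text{for every }c\in[a,b].
$$

Different populations never jump simultaneously. The generator of the network, applied to $\prod_\alpha\Xi(t,x_\alpha,n_\alpha)$, therefore gives

$$
\sum_\alpha(\mathcal L_{f_\alpha}\Xi)(t,x_\alpha,n_\alpha)\prod_{\beta\ne\alpha}\Xi(t,x_\beta,n_\beta)\ge0 .
$$

The product is bounded, so it is a submartingale whatever the functions $f_\alpha$ are.

For small $\epsilon$, (4.5) gives $\Xi(t_0,x,0)\ge\mathrm e^{-(\Phi_*+3\delta)/\epsilon}$ when $x\le R$. At the final time, $\psi\le\mathrm e^{(4\delta-U)/\epsilon}\mathbf 1_{\{n\le n_0\}}$. By (4.6), this is below $\omega$ when $x>z+\delta$, and so $\Xi(t_1,x,n)\le\mathrm e^{C\delta/\epsilon}\chi(x,n)$ for all $x,n$. The submartingale inequality completes the proof. ∎

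### 4.3. Matching to a common density

Lemma 4.3 controls only the location of the outputs. An arbitrary network might still keep information in their fine structure. We remove this information in one more short time interval. Let $\nu$ be the uniform probability measure on $[z+2\delta,z+3\delta]\times\{0\}$.

**Lemma 4.4.** *Start any network, at any time, from $(x,n)$. For small $\epsilon$, the law of its state after a time $\delta$ dominates*

$$
\mathrm e^{-CM\delta/\epsilon}\Big(\prod_\alpha\chi(x_\alpha,n_\alpha)\Big)\,\nu^{\otimes M}.
$$

*Proof.* We may assume that $x_\alpha\le z+\delta$ and $n_\alpha\le n_0$ for all $\alpha$, and that the starting time is $0$. Consider a reference process with independent populations, births at rate $1$, and the same death rates as in (2.1). The likelihood ratio of the network with respect to it is

$$
\prod_{\text{births}}\frac{f_\alpha}{\epsilon}\cdot\exp\Big(-\sum_\alpha\int_0^\delta\Big(\frac{f_\alpha}{\epsilon}-1\Big)dt\Big).
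$$

A path ending in the support of $\nu^{\otimes M}$ has $X_\alpha(t)\le\mathrm e^\delta(z+3\delta)\le b$ throughout. By Definition 2.1, the ratio on such a path is at least $\mathrm e^{-Mb\delta/\epsilon}$. It therefore suffices to prove the lemma for one reference population.

Fix $k\ge2$ with $k\delta\mathrm e^{-\delta}/2>b$. Consider the event that all initial units die before time $\epsilon$, and that there are exactly $k$ births, at times $s_j\le\delta/2$. Its probability is bounded below independently of $\epsilon$. Condition on this event, the birth times and the initial lifetimes. If the new lifetimes $l_j$ are all at most $\delta/2$, then $N(\delta)=0$ and

$$
X(\delta)=\mathrm e^{-\delta}x+\xi+\sum_{j=1}^kY_j,\qquad 0\le\xi\le n_0\epsilon,\qquad Y_j=\mathrm e^{s_j-\delta}(\mathrm e^{l_j}-1),
$$

where $\xi$ is the contribution of the initial units.

In this range $\mathrm e^{-\delta}\le dY_j/dl_j\le1$. So each $Y_j$ has density at least $\exp(-\mathrm e^\delta y/\epsilon)$ on $[0,\delta\mathrm e^{-\delta}/2]$. The $k$-fold convolution of the indicator of this interval is continuous and positive on $[\delta/2,b]$. On $[\delta/2,b]$, the sum of the $Y_j$ thus has density at least $c_\delta\exp(-\mathrm e^\delta y/\epsilon)$, with $c_\delta>0$ independent of $\epsilon$.

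Arrival at $x'\in[z+2\delta,z+3\delta]$ requires $y=x'-\mathrm e^{-\delta}x-\xi$. For small $\epsilon$ this lies in $[\delta/2,b]$, and $\mathrm e^\delta y\le z-x+C\delta$. The factors that do not depend on $\epsilon$ can be absorbed into $\mathrm e^{-C\delta/\epsilon}$. ∎

### 4.4. Loss of memory

We now prove Theorem 2.2(a). Let $\Sigma_1$ be the set of states with $\sum_\alpha(x_\alpha+n_\alpha)\le24bM$. Start from a state in $\Sigma_1$ and wait for a time $t_2=\log(48bM+2)$.

In the dominating process of §2.2, the initial units of population $\alpha$ are then all dead with probability at least $1/2$. The number of new living units is independent of them, and is Poisson with mean at most $b$. Thus $\mathbb P(N^b_\alpha=0)\ge\mathrm e^{-b}/2$. By (2.2), $\mathbb P(X_\alpha^b>R)\le\mathrm e^{-b}/4$. Independence and domination show that the network satisfies the hypothesis of Lemma 4.3 with probability at least $(\mathrm e^{-b}/4)^M$.

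Combine this with Lemmas 4.3 and 4.4, and put $\Delta=t_2+t_1-t_0+\delta$. From every state in $\Sigma_1$, at every starting time, the law after a time $\Delta$ dominates

$$
\beta\,\nu^{\otimes M},\qquad\beta=\exp\big(-M(\Phi_*+C\delta)/\epsilon\big).
\tag{4.7}
$$

Let $s,s'\in\Sigma_0$. By (2.2) and Markov's inequality, $P^s_t$ and $P_t^{s'}$ give mass at most $1/4$ to the complement of $\Sigma_1$, at all times. Suppose that $\|P^s_t-P^{s'}_t\|>1/2$. The positive and negative parts of $P^s_t-P^{s'}_t$ are dominated by the two laws, so each gives mass at least $1/4$ to $\Sigma_1$. By (4.7), their images after a time $\Delta$ both dominate $(\beta/4)\nu^{\otimes M}$. The distance therefore falls by at least $\beta/4$.

It follows that $T(f)\le(2/\beta+1)\Delta$. For small $\epsilon$ we have $3\Delta\le\mathrm e^{M\delta/\epsilon}$ for all $M$. Since $C$ does not depend on $\delta$, renaming $\delta$ finishes the proof. ∎

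### 4.5. Results

Theorem 2.2 immediately bounds escape times. Take any two disjoint Borel sets of states, such as two basins of attraction, and start one copy of the network in each, from points of $\Sigma_0$. By time $\exp(M(\Phi_*+\delta)/\epsilon)$, at least one copy has left its set with probability at least $1/4$. Otherwise the two laws would still be at distance greater than $1/2$.

For the sigmoid networks of [4], the smaller of the two escape exponents is thus at most $MF_0/\mathrm e$, whatever the weights, gains and thresholds. In the excitatory–inhibitory example of [4], $M=2$ and $F_0=1$. The ceiling is then $2/\mathrm e\approx0.74$, while the potential reported there at the saddle is $0.28$.

The theorem also sharpens the criticism of the diffusion approximation made in [4]. For one population with $w=1$, that approximation has potential derivative $(x-F)/F$. A step from $a>0$ to $b$, placed at $\sqrt{ab}$, makes both of its barriers equal to $(\sqrt b-\sqrt a)^2/2$. As $a\to0$ this tends to $b/2$, whereas $\Phi_*\to b/\mathrm e$. The approximation therefore predicts lifetimes that no network can attain.

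## 5. Metastable states in a network of general Markov cells

The optimality of a single linear readout does not depend on the birth–death model of spiking. We now allow arbitrary finite-state cells, such as kinetic schemes for ion channels or gene promoters, and treat the two lifetimes separately. In exchange, the circuit is Lipschitz and is held fixed as $\epsilon\to0$.

### 5.1. Cells and circuits

Cell $\alpha$ has a finite state space $S_\alpha$, a nonconstant output $r_\alpha:S_\alpha\to\mathbb R$, and a time constant $\tau_\alpha>0$. It has an irreducible generator $A_\alpha(\iota)$ for each input $\iota\in[0,1]$, and $A_\alpha$ is Lipschitz in $\iota$. We assume that the stationary mean $m_\alpha(\iota)$ of $r_\alpha$ is nondecreasing in $\iota$.

Let $D=\prod_\alpha[\min r_\alpha,\max r_\alpha]$. A *circuit* is a Lipschitz map $f:D\to[0,1]^M$. It defines the process

$$
\tau_\alpha\frac{dX_\alpha}{dt}=-X_\alpha+r_\alpha(N_\alpha),\qquad N_\alpha\text{ jumps with generator }\epsilon^{-1}A_\alpha(f_\alpha(X)).
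$$

For a closed set $B\subset D$, let $\zeta_B$ be the first time at which $X$ leaves $B$. Define $\overline V(B)$ and $\underline V(B)$ as the upper and lower limits of $\epsilon\log\sup_{x,n}\mathbb E_{x,n}\zeta_B$ as $\epsilon\to0$.

Let $\Lambda_\alpha(\iota,q)$ be the Perron eigenvalue of $A_\alpha(\iota)+q\operatorname{diag}(r_\alpha)$. As in §4.1, set

$$
\underline\Lambda_\alpha(q)=\min_\iota\Lambda_\alpha(\iota,q),\qquad G_\alpha(q)=\int_0^q\underline\Lambda_\alpha(s)\frac{ds}s .
$$

For $\lambda\in[0,1]$ define

$$
c_\alpha(\lambda)=\sup_{q\in\mathbb R}\Big[-(1-\lambda)G_\alpha(\lambda q)-\lambda G_\alpha\big(-(1-\lambda)q\big)\Big],\qquad
\mathcal C(\lambda)=\sum_\alpha\tau_\alpha c_\alpha(\lambda).
$$

**Theorem 5.1.** *For cells as above and $v_1,v_2>0$, the following are equivalent.*

(a) *Some circuit has disjoint closed sets $B_1,B_2$ with $\overline V(B_i)>v_i$ for $i=1,2$.*

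(b) *There is $\lambda\in[0,1]$ with $(1-\lambda)v_1+\lambda v_2<\mathcal C(\lambda)$.*

(c) *Some circuit has $\underline V(B_i)>v_i$ for $i=1,2$, where $B_1,B_2$ are the parts of $D$ on the two sides of a slab $\kappa_1<k\cdot x<\kappa_2$, and each $f_\alpha$ depends only on $x_\alpha$ and the common readout $k\cdot x$.*

Clearly (c) implies (a). We prove that (a) implies (b) in §§5.2–5.3, and that (b) implies (c) in §5.4. We write

$$
(q,x)=\sum_\alpha\tau_\alpha q_\alpha x_\alpha,\qquad\mathcal G(q)=\sum_\alpha\tau_\alpha G_\alpha(q_\alpha).
$$

We use the following standard facts. The eigenvalue $\Lambda_\alpha$ is analytic and convex in $q$, with $\Lambda_\alpha(\iota,0)=0$ and $\partial_q\Lambda_\alpha(\iota,0)=m_\alpha(\iota)\in(\min r_\alpha,\max r_\alpha)$. The derivative $\partial_q\Lambda_\alpha$ tends to $\max r_\alpha$ as $q\to\infty$ and to $\min r_\alpha$ as $q\to-\infty$, uniformly in $\iota$. In particular, $\Lambda_\alpha$ is strictly convex in $q$. If $h_\alpha(\iota,q)$ is the normalized positive eigenvector, then $\Lambda_\alpha$, $\partial_q\Lambda_\alpha$ and $\log h_\alpha$ are Lipschitz on compact sets.

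The Hamiltonian of a circuit is

$$
H(x,p)=\sum_\alpha\big[\Lambda_\alpha(f_\alpha(x),p_\alpha/\tau_\alpha)-p_\alpha x_\alpha/\tau_\alpha\big].
$$

Let $U(t,x)$ be $C^1$ with Lipschitz $x$-gradient, and put

$$
\Psi=\mathrm e^{U/\epsilon}\prod_\alpha h_\alpha\big(f_\alpha(x),\partial_\alpha U/\tau_\alpha\big)(n_\alpha).
$$

The eigenvalue equation shows that the space-time generator $\mathcal L$ of the process satisfies

$$
\epsilon\,\mathcal L\Psi=\big[\partial_tU+H(x,\nabla U)+O(\epsilon)\big]\Psi .
\tag{5.1}
$$

Derivatives of the Lipschitz factors are taken almost everywhere along the flow, which is enough for Dynkin's formula.

### 5.2. Rays with prescribed momenta

Fix a circuit, a time horizon $\Theta$ and a bound $Q$. For $\xi\in D$ and $q\in[-Q,Q]^M$, put $p_\alpha(t)=\tau_\alpha q_\alpha\mathrm e^{t/\tau_\alpha}$ on $[-\Theta,0]$. Let $\phi$ solve $\dot\phi=H_p(\phi,p)$ with $\phi(-\Theta)=\xi$, that is,

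$$
\tau_\alpha\dot\phi_\alpha=-\phi_\alpha+\partial_q\Lambda_\alpha\big(f_\alpha(\phi),q_\alpha\mathrm e^{t/\tau_\alpha}\big).
\tag{5.2}
$$

We call $\phi$ the *ray* from $\xi$ with tilt $q$. Its momentum is prescribed, so it need not solve the second of Hamilton's equations. It stays in $D$, and its action is

$$
\mathcal I=\int_{-\Theta}^0L\,dt,\qquad L=p\cdot\dot\phi-H(\phi,p).
$$

The endpoint and the action are continuous in $q$. By convexity $\mathcal I\ge0$, and $\mathcal I=0$ when $q=0$.

Since $\dot p_\alpha=p_\alpha/\tau_\alpha$, we have $L=\frac d{dt}(p\cdot\phi)-\sum_\alpha\Lambda_\alpha$. Replacing $\Lambda_\alpha$ by $\underline\Lambda_\alpha$ and integrating gives

$$
\mathcal I\le(q,\phi(0))-\mathcal G(q)+o(1)\qquad\text{as }\Theta\to\infty,
\tag{5.3}
$$

uniformly in $\xi$ and $q\in[-Q,Q]^M$.

**Lemma 5.2.** *Fix $\Theta,Q$ and $d,\delta>0$. For small $\epsilon$, uniformly in $\xi$, $q$ and $n$,*

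$$
\mathbb P_{\xi,n}\big(|X(\Theta)-\phi(0)|<d\big)\ge\mathrm e^{-(\mathcal I+\delta)/\epsilon}.
$$

*Proof.* Run the process on $[-\Theta,0]$. Let $y=x-\phi(t)$ and $k(t)=K\mathrm e^{-\beta t}\ge K$, and use (5.1) with

$$
U=-\int_t^0L\,ds+p\cdot y-\tfrac12k|y|^2 .
$$

Then $\partial_tU=-H(\phi,p)+\dot p\cdot y+\frac\beta2k|y|^2+k\,y\cdot\dot\phi$. Convexity in $p$ and Lipschitz continuity in $x$ give

$$
H(x,p-ky)\ge H(x,p)-k\,y\cdot H_p(x,p)\ge H(\phi,p)-C|y|-k\,y\cdot\dot\phi-Ck|y|^2 .
$$

Here $C$ is independent of $K$ and $\beta$, and is taken to bound $|\dot p|$ as well. With $\beta=2C+2$,

$$
\partial_tU+H(x,\nabla U)\ge K|y|^2-2C|y|\ge-C^2/K .
$$

Hence $\mathbb E\,\mathrm e^{U(0,X(0))/\epsilon}\ge c\exp(-(\mathcal I+C^2\Theta/K)/\epsilon)$, with $c>0$ independent of $\epsilon$. On the other hand, $U(0,x)\le|p(0)|^2/K-K|y|^2/4$. The action $\mathcal I$ is uniformly bounded, so the claim follows by taking $K$ large. ∎

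### 5.3. Collision of two rays

We use the Poincaré–Miranda theorem [12]. It states that a continuous map from a box in $\mathbb R^j$ to $\mathbb R^j$ has a zero if, for each $i$, its $i$th component is nonpositive on the lower $i$th face and nonnegative on the upper one.

**Lemma 5.3.** *There is $Q$ such that the following holds for all large $\Theta$. For any $\xi_1,\xi_2\in D$ there are $q\in[-Q,Q]^M$ and $\lambda\in[0,1]$ such that the ray from $\xi_1$ with tilt $\lambda q$ and the ray from $\xi_2$ with tilt $-(1-\lambda)q$ have the same endpoint, and their actions satisfy $\mathcal I_1/v_1=\mathcal I_2/v_2$.*

*Proof.* Call the two rays $\phi^1,\phi^2$, and consider the map

$$
(q,\lambda)\mapsto\big(\phi^1(0)-\phi^2(0),\ \mathcal I_1/v_1-\mathcal I_2/v_2\big).
$$

Its last component is nonpositive at $\lambda=0$ and nonnegative at $\lambda=1$.

Let $q_\alpha=Q$ and $\lambda\ge1/2$, and put $g=\max r_\alpha-m_\alpha(1)>0$. The second ray has nonpositive tilt in coordinate $\alpha$, so the forcing term in (5.2) is at most $m_\alpha(1)$. For $\Theta_0$ large and $\Theta\ge\Theta_0$, this gives $\phi^2_\alpha(0)\le m_\alpha(1)+g/3$. On $[-\Theta_0,0]$, the forcing term of the first ray tends uniformly to $\max r_\alpha$ as $Q\to\infty$. Taking $\Theta_0$ and then $Q$ large, we get $\phi^1_\alpha(0)\ge\max r_\alpha-g/3$. Thus $\phi^1_\alpha(0)>\phi^2_\alpha(0)$.

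If $\lambda\le1/2$, the same inequality holds because $\phi^2_\alpha(0)$ is close to $\min r_\alpha$, while $\phi^1_\alpha(0)$ is at least $m_\alpha(0)$ up to a small error. At $q_\alpha=-Q$ the inequality is reversed. The Poincaré–Miranda theorem gives the required zero. ∎

Suppose that (a) holds and (b) fails. Choose $\delta>0$ with $v_i+2\delta<\overline V(B_i)$ for $i=1,2$, and let $2d$ be the distance between $B_1$ and $B_2$.

Apply (5.3) to the two rays of Lemma 5.3, with weights $1-\lambda$ and $\lambda$. The terms containing the common endpoint cancel, leaving

$$
(1-\lambda)\mathcal I_1+\lambda\mathcal I_2\le\mathcal C(\lambda)+o(1)\le(1-\lambda)v_1+\lambda v_2+o(1).
$$

Since $\mathcal I_1/v_1=\mathcal I_2/v_2$, we can fix $\Theta$ so large that $\mathcal I_i\le v_i+\delta$ for both $i$ and all $\xi_1,\xi_2$.

Call $\xi$ *$i$-vulnerable* if some ray from $\xi$, with tilt in $[-Q,Q]^M$ and action at most $v_i+\delta$, ends at distance at least $d$ from $B_i$. The common endpoint is at distance at least $d$ from one of the two sets. So, for every pair, either $\xi_1$ is $1$-vulnerable or $\xi_2$ is $2$-vulnerable. It follows that there is one index $i$ for which every point of $D$ is $i$-vulnerable.

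By Lemma 5.2 and the Markov property, $\sup_{x,n}\mathbb E_{x,n}\zeta_{B_i}\le\Theta\,\mathrm e^{(v_i+2\delta)/\epsilon}$ for small $\epsilon$. This contradicts the choice of $\delta$. Hence (a) implies (b).

### 5.4. Construction of an optimal circuit

**Lemma 5.4.** *Let $q\in\mathbb R^M$ and $\delta>0$. There is an uncoupled circuit $f_\alpha=g_\alpha(x_\alpha)$ such that, for every $\kappa>\mathcal G(q)+2\delta$,*

$$
\underline V\big(\{x\in D:(q,x)\le\kappa\}\big)\ge\kappa-\mathcal G(q)-2\delta .
$$

*Proof.* Consider first one cell with $q>0$, and drop the index $\alpha$. The function $\underline m(s)=\underline\Lambda(s)/s$, with $\underline m(0)=m(0)$, is continuous and strictly increasing on $[0,q]$. Its values lie in $(\min r,\max r)$, and its integral is $G(q)$.

Take a partition $0=s_0<\dots<s_k=q$, and put $x_j=\underline m(s_j)$ and $x_{k+1}=\max r$. Let $\iota_0=0$, and for $j\ge1$ let $\iota_j$ minimize $\Lambda(\cdot,s_j)$. By convexity,

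$$
m(\iota_j)\le x_j,\qquad \Lambda(\iota_j,s)<sx\quad\text{for }x>x_j,\ 0<s\le s_j .
\tag{5.4}
$$

For small $\eta>0$, let $g$ equal $\iota_0$ to the left of $x_1+\eta$. Let it pass linearly from $\iota_{j-1}$ to $\iota_j$ on $[x_j+\eta,x_j+2\eta]$ for $j=1,\dots,k$, and be constant between and after these intervals. Since $m$ is monotone, $m(g(x))<x$ on $[x_1,x_{k+1}]$. By compactness there is $s_*\in(0,s_1]$ such that $\Lambda(g(x),s)<sx$ on this interval whenever $0<s\le s_*$.

Call the intervals $[x_j+2\eta,x_{j+1}]$, $j\ge1$, plateaus. Choose a Lipschitz function $\pi$ that vanishes for $x\le x_1$ and is positive for $x>x_1$. Require that $\pi\le s_*$ off the plateaus. On the $j$th plateau require that $\pi\le s_j$, with equality outside a set of length $\eta$. With (5.4) this gives

$$
\Lambda(g(x),\pi(x))-\pi(x)x<0\qquad\text{wherever }\pi(x)>0 .
\tag{5.5}
$$

Let $u(x)=\int_{x_1}^x\pi\ge0$. Since $\pi\le q$, the function $qx-u(x)$ is largest at $x_{k+1}$. Summation by parts gives

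$$
qx-u(x)\le\sum_{j=1}^kx_j(s_j-s_{j-1})+3k\eta q .
$$

The sum is a Riemann sum for $G(q)$. So the right-hand side can be made as close to $G(q)$ as we wish. The case $q<0$ follows on replacing $r$ by $-r$ and $\iota$ by $1-\iota$. For $q=0$ take $u=0$ and any constant $g$.

Doing this for each cell gives a function $U(x)=\sum_\alpha\tau_\alpha u_\alpha(x_\alpha)$ with

$$
\min_DU=0,\qquad U(x)\ge(q,x)-\mathcal G(q)-\delta .
$$

By (5.5), $H(x,\nabla U)\le0$, with strict inequality where $U>0$. For small $\epsilon$, (5.1) then gives $\mathcal L\Psi\le0$ on the compact set $\{U\ge\delta\}$, and $\mathcal L\Psi\le C\mathrm e^{\delta/\epsilon}$ elsewhere.

Start at a zero of $U$, which lies in $B=\{(q,x)\le\kappa\}$. We may assume $\mathbb E\zeta_B<\infty$. At the exit time $(q,X)=\kappa$, so Dynkin's formula yields

$$
c\,\mathrm e^{(\kappa-\mathcal G(q)-\delta)/\epsilon}\le C+C\,\mathrm e^{\delta/\epsilon}\,\mathbb E\zeta_B ,
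$$

with constants $c,C>0$ independent of $\epsilon$. ∎

Now assume (b). Since $\mathcal C(0)=\mathcal C(1)=0$, we have $0<\lambda<1$. Dividing the inequality in (b) by $\lambda(1-\lambda)$, we can choose $q$ and $\kappa_1,\kappa_2$ with

$$
\frac{v_1+\mathcal G(\lambda q)}{\lambda}<\kappa_1<\kappa_2<-\frac{v_2+\mathcal G(-(1-\lambda)q)}{1-\lambda}.
$$

Let $B_1=\{(q,x)\le\kappa_1\}$ and $B_2=\{(q,x)\ge\kappa_2\}$. Apply Lemma 5.4 to the vectors $\lambda q$ and $-(1-\lambda)q$, with $\delta$ small. This gives uncoupled circuits $g^1,g^2$ with $\underline V(B_i)>v_i$ under $g^i$.

Let $f=g^i$ on $B_i$, and interpolate between $g^1$ and $g^2$ across the slab with a weight that is linear in $(q,x)$. The exit time from $B_i$ depends only on the restriction of $f$ to $B_i$. This proves (c), and with it Theorem 5.1. ∎

### 5.5. Results

Setting $v_1=v_2$, the supremum over circuits and sets of the smaller escape exponent is

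$$
\sup_{0\le\lambda\le1}\ \sum_\alpha\tau_\alpha c_\alpha(\lambda).
$$

Each term depends on one cell alone. For identical cells, the whole region of attainable pairs $(v_1,v_2)$ is exactly $M$ times the region for a single cell with feedback onto itself.

As an example, take identical two-state cells with output $0$ or $1$. Let the deactivation rate be $1$, and let the activation rate $c$ be adjustable in $[a,b]$, with $a>0$. Writing $\Lambda=qx$, the eigenvalue equation becomes $q=1/(1-x)-c/x$. So on the two half-lines, $G$ is the Legendre transform of $\tilde I_a$ and of $\tilde I_b$, where

$$
\tilde I_c(x)=-c\log\frac{(1+c)x}{c}-\log\big((1+c)(1-x)\big).
$$

By convex duality, the best common exponent is $M\tau\min_x\max\{\tilde I_a(x),\tilde I_b(x)\}$. This has the same form as $\Phi_*$. For gene circuits with fast two-state promoters and linear protein decay, it settles a multidimensional version of the question in [2].

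## 6. Discussion

We have determined, at exponential order, how long a stochastic hybrid network can be made to remember. For the model of [4] with slow synapses, the answer depends only on the number of populations, the ratio of time constants and the range of firing rates. For finite-state cells and fixed Lipschitz circuits, it is determined by the Perron eigenvalues and time constants of the individual cells. In both settings one linear readout suffices. Inhibition and oscillations may serve many purposes, but in these models they cannot raise the optimal escape exponent.

The two upper bounds use different mechanisms. In §5 the continuity of the circuit forces two rays to collide. In §4 the circuit may be discontinuous and may change with $\epsilon$, so that argument is unavailable. Lemma 4.1 replaces it, and relies on the particular form of the Hamiltonian of [4]. We do not know whether Theorem 5.1 holds uniformly over circuits for every type of cell.

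Three further problems remain open. The first is to find the optimum when the spiking and synaptic time constants are comparable, or when each population drives several synaptic filters. The second is to find the best exponent when three or more memories must all remain distinguishable; Theorem 2.2 bounds it but does not determine it. The third is to replace the limit on the peak firing rate by a limit on the gain or on the synaptic weights, under which the connectivity may matter more.
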